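# The Price of Selecting Coordinates by Duality Gap: Tight Rates for Lasso and SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate-wise duality gaps are used to decide which data a coordinate method, or an accelerator with limited memory, should work on next. For Lasso and SVM, this choice is justified by $O(1/\epsilon)$ iteration bounds with better constants than the corresponding bound for uniform sampling. Uniform sampling, however, converges linearly on these problems. We show that gap-based rules lose this guarantee, and we determine by how much. Sampling in proportion to the $\beta$-th power of the gaps takes $\epsilon^{-\beta/(\beta+2)}$ rounds in the worst case, and the exponent is exact. It equals $1/3$ for gap sampling and $1$ for selecting the largest gaps. The lower bounds hold on almost orthonormal data, where uniform sampling needs only polylogarithmically many rounds. On a fixed instance with a unique minimizer, selecting the largest gap takes $O(\log^2(1/\epsilon))$ rounds, and this is also tight.

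## 1 Introduction

When the training data exceeds the memory of an accelerator, a training algorithm must keep choosing which data columns to work on. The DuHL scheme of Dünner, Parnell and Jaggi [1] chooses the $m$ columns with the largest coordinate-wise duality gaps. Their analysis measures a block $\mathcal P$ by $\rho_{t,\mathcal P}$, the ratio of its average gap to the average gap of all coordinates. This ratio has mean one under uniform sampling and is at least one for the largest gaps. Their convergence bounds improve accordingly.

The largest speedups in [1] are reported for Lasso and SVM. For these two models the bound being improved is $O(1/\epsilon)$. That bound is far from tight for uniform sampling, which exploits the quadratic growth of both objectives and needs $O(\log(1/\epsilon))$ rounds. A comparison of two $O(1/\epsilon)$ bounds therefore does not say which rule is faster.

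This leads to the question of this paper: *Does selection by duality gap keep the linear convergence of uniform sampling on Lasso and SVM, and if not, what is its rate?*

We answer it for the family of rules that sample in proportion to $\mathrm{gap}_i^\beta$. In the worst case, the more a rule favors large gaps, the slower it is.

| Rule | Earlier bound | Worst-case dependence on $\epsilon$ |
|---|---|---|
| uniform sampling, $\beta=0$ | $O(\log(1/\epsilon))$ | $\log(1/\epsilon)$ |
| gap sampling, $\beta=1$ | $O(1/\epsilon)$ [3, 4] | $\epsilon^{-1/3}$ |
| general $0<\beta<\infty$ | | $\epsilon^{-\beta/(\beta+2)}$ |
| gap selection, $\beta=\infty$ | $O(1/\epsilon)$ [1] | $\epsilon^{-1}$ |

The exponents in the last three rows are the smallest possible among bounds that are polynomial in the dimension and the conditioning.

**Related Work.** Gap sampling was introduced by Osokin et al. [3] for block Frank–Wolfe, and extended to coordinate descent by Perekrestenko et al. [4] using the certificates of [2]. Deterministic gap selection is due to [1] and was taken to manycore processors in [6]. Salehi et al. [5] select by a guaranteed decrease computed from the gap, which is a different score. To our knowledge, $O(1/\epsilon)$ was the best guarantee for gap sampling and gap selection on Lasso and hinge-loss SVM, and no lower bound separated them from uniform sampling.

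Gradient-based rules behave differently. The Gauss–Southwell rule has a linear rate at least as good as the uniform bound on smooth strongly convex problems [7], and linear rates extend to $L_1$ penalties and box constraints [8]. For positive definite linear systems, sampling by any power of the residuals preserves the uniform guarantee [9]. Known negative results show that steepest descent may fail to improve on uniform sampling [10], and that cyclic order may lose a factor $n^2$ [11]. The loss found here is exponential in a power of $n$.

On a box, the coordinate gap is a one-dimensional Frank–Wolfe gap, and Frank–Wolfe can be sublinear on strongly convex problems [12]. That effect comes from its restricted search directions. In our lower bounds every update is exact, and only the order of the updates is at fault. The construction is a nested counter, in the tradition of [13, 14]. Our result for fixed instances uses the classical analysis of the relaxation method [18, 19].

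**Contributions.**

- We prove an $O(\epsilon^{-\beta/(\beta+2)})$ bound under quadratic growth, for any block size and approximate updates. For gap sampling this improves the known rate from $1/t$ to $1/t^3$.
- We prove that the exponent is optimal for every $\beta$, on almost orthonormal Lasso and SVM instances started at zero. The $O(1/\epsilon)$ bound of [1] for gap selection thus has the right exponent for every block size.
- We show that on a fixed instance with a unique minimizer, gap selection converges as $\exp(-\Omega(\sqrt t))$. An SVM with three samples shows that this cannot be improved.

## 2 Learning Problem

As in [1], we consider

$$\min_{\alpha\in\mathbb R^n}\ \mathcal O(\alpha):=f(A\alpha)+\sum_{i=1}^n g_i(\alpha_i).\tag{1}$$

Here $f$ is convex and $L$-smooth, and the columns of $A\in\mathbb R^{d\times n}$ satisfy $\|a_i\|\le R$. Each $g_i$ is proper, closed and convex, with domain in $[-B,B]$. The two main examples are the following.

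- **Lasso:** $f(v)=\frac12\|v-b\|^2$ and $g_i(u)=\lambda|u|$ on $[-B,B]$, with $B=\|b\|^2/(2\lambda)$ as in [1].
- **SVM (dual):** $f(v)=\frac12\|v\|^2$ and $g_i(u)=-u$ on $[0,1]$. The labels and the regularization parameter are absorbed into the columns.

These are the objectives of [1] multiplied by $d$ and $n$, respectively.

**Duality Gap.** Let $w=\nabla f(A\alpha)$ and $\psi_i(u)=u\,a_i^\top w+g_i(u)$. The gap of coordinate $i$ is

$$\mathrm{gap}_i:=\alpha_i\,a_i^\top w+g_i(\alpha_i)+g_i^*(-a_i^\top w)=\psi_i(\alpha_i)-\min_u\psi_i(u).$$

The gaps are nonnegative, and their sum is at least the suboptimality.

**Quadratic Growth.** We assume that there is $\nu>0$ such that

$$\mathcal O(\alpha)-\min\mathcal O\ \ge\ \tfrac\nu2\operatorname{dist}(\alpha,\arg\min\mathcal O)^2\quad\text{for all }\alpha,$$

and we put $\kappa=\max\{1,LR^2/\nu\}$. Every convex piecewise linear-quadratic function with bounded domain has this property [15]. In particular, every Lasso and SVM instance has it.

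**Notation.** We write $\epsilon^{(t)}=\mathcal O(\alpha^{(t)})-\min\mathcal O$ and $T_\epsilon=\min\{t:\epsilon^{(t)}\le\epsilon\}$. Round $t$ takes $\alpha^{(t)}$ to $\alpha^{(t+1)}$. Unmarked norms are Euclidean or spectral, and $[u]_+=\max\{u,0\}$.

## 3 Gap-Based Block Coordinate Descent

### 3.1 Algorithm Description

We study Algorithm 1 of [1]. It starts at $\alpha^{(0)}=0$. In each round it selects a block $\mathcal P$ and updates the coordinates in $\mathcal P$. The update must achieve at least a fraction $\theta\in(0,1]$ of the largest decrease possible on that block. Updates are *exact* if $\theta=1$.

For $0<\beta<\infty$, the rule $\mathcal S_\beta$ forms $\mathcal P$ from $m$ independent draws with probabilities proportional to $\mathrm{gap}_i^\beta$. The rule $\mathcal S_1$ is *gap sampling*. The rule $\mathcal S_\infty$ is the *gap selection* of [1]: it takes the $m$ largest gaps, with ties broken by smallest index. Throughout,

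$$\gamma:=\frac{\beta}{\beta+2},\qquad\text{with }\gamma:=1\text{ for }\beta=\infty .$$

Our lower bound covers every rule that favors large gaps at least as strongly as $\mathcal S_\beta$.

**Definition 1 ($\beta$-greedy rule).** Consider a rule that selects one coordinate per round, with probabilities $\pi_i$ that may depend on the whole history. It is *$\beta$-greedy* if

$$\pi_i\le(\mathrm{gap}_i/\mathrm{gap}_l)^\beta\,\pi_l\qquad\text{whenever }\mathrm{gap}_i<\mathrm{gap}_l .$$

For $m=1$, the rule $\mathcal S_\beta$ is $\beta$-greedy. Gap selection is $\beta$-greedy for every finite $\beta$, however ties are broken.

### 3.2 Convergence Analysis

**Theorem 1.** *Let $\beta\in(0,\infty]$, $m\ge1$ and $0<\epsilon<\epsilon^{(0)}$. Under quadratic growth, the rule $\mathcal S_\beta$ satisfies*

$$\mathbb E\,T_\epsilon\ \le\ \frac{8n^2\kappa}{\theta}\left[1+\ln\frac{\epsilon^{(0)}}{\epsilon}+\frac1\gamma\Big(\frac{32\,n\kappa LR^2B^2}{\epsilon}\Big)^{\gamma}\right].$$

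The exponent balances two sources of progress. If some gap is much larger than the suboptimality, updating that coordinate gains roughly the square of its gap. If no gap is that large, the most useful coordinate has a reasonable chance of being drawn. Our main result shows that nothing better than this balance can be guaranteed.

**Theorem 2.** *Let $\beta\in(0,\infty)$ and $\delta\in(0,\frac12)$. There is a constant $C$ such that, for every sufficiently small $\epsilon$, there are a Lasso instance and an SVM instance with the following properties.*

1. *We have $d=n\le\ln^C(1/\epsilon)$, $B\le2$ and $\epsilon^{(0)}\le n$. All eigenvalues of $A^\top A$ lie in $[1-\delta,1+\delta]$. No coordinate of the minimizer lies at a kink or an endpoint of $g_i$.*
2. *Every $\beta$-greedy rule with exact updates has $T_\epsilon\ge\epsilon^{-\gamma+\delta}$ with probability at least $1-\delta$.*

Hence no bound of the form $\mathrm{poly}(n,\kappa,LR^2B^2,\epsilon^{(0)})\cdot\epsilon^{-\gamma'}$ with $\gamma'<\gamma$ holds for $\mathcal S_\beta$.

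**Remark 1.** If every block contains one uniformly drawn coordinate, the standard analysis gives

$$\mathbb E\,T_\epsilon\le\frac{4n\kappa}{\theta}\Big(1+\ln\frac{\epsilon^{(0)}}\epsilon\Big)\tag{2}$$

(see Appendix A.2). On the instances of Theorem 2 this is polylogarithmic in $1/\epsilon$.

### 3.3 Consequences for Gap Selection

Taking $\beta$ large and using $m$ copies of the instance gives a lower bound for the rule of [1].

**Corollary 3.** *Let $m\ge1$ and $\delta\in(0,\frac12)$. For every sufficiently small $\epsilon$ there are Lasso and SVM instances with property 1 of Theorem 2 on which gap selection, with block size $m$ and exact updates, has $T_\epsilon\ge\epsilon^{-1+\delta}$.*

In these runs $\rho_{t,\mathcal P}$ is as large as possible in every round. Maximizing it can therefore be exponentially worse than ignoring it.

The instances above depend on $\epsilon$. If the instance is fixed and $\epsilon\to0$, convergence is faster than any power of $t$, but it still need not be linear.

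**Theorem 4.** *Consider gap selection with $m=1$ and exact updates. On every Lasso or SVM instance with a unique minimizer, $T_\epsilon=O(\ln^2(1/\epsilon))$ as $\epsilon\to0$, with a constant depending on the instance. There is such an SVM instance with $n=3$ and $T_\epsilon=\Omega(\ln^2(1/\epsilon))$.*

**Remark 2.** For $m\ge2$, one slot of accelerator memory removes the problem. Select the $m-1$ largest gaps and one uniformly drawn coordinate. This retains a fraction $1-1/m$ of the largest possible $\rho_{t,\mathcal P}$, and (2) applies. Mixing adaptive and uniform choices is a familiar device [4, 5]. Corollary 3 shows how much can be lost without it.

## 4 A Hard Instance

**Normal Form.** Both instances in Theorem 2 reduce to a box-constrained quadratic,

$$\min_{0\le\xi_i\le B_i}\ \tfrac12x^\top Hx,\qquad x:=\xi-\xi^\star,\qquad r:=Hx,\tag{3}$$

where $H$ has unit diagonal and $B_i\in[0.9,1.1]$. We call $r_i$ the *residual* of coordinate $i$. An exact update replaces $\xi_i$ by $\xi_i-r_i$, clipped to $[0,B_i]$. The gaps are

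$$\mathrm{gap}_i=\xi_i\,[r_i]_++(B_i-\xi_i)\,[-r_i]_+ .\tag{4}$$

A small coordinate that needs to decrease thus has a small gap, even if its update would remove most of the suboptimality.

**Parameters.** Fix $\beta\in(0,\infty)$, a constant $c\in(0,1/200]$ and an integer $M\ge2$. Let $K$ be a large integer, and let $k$ be the power of two with $K^M\le k<2K^M$. Put

$$n=2kK+3,\qquad N=k/4,\qquad \Lambda=K^{1/\gamma},\qquad Q=\Lambda^2\sqrt n\,(k\Lambda^4)^{1/\beta},\qquad \zeta=n^{-2-3/\beta}.$$

**Coordinates.** The coordinates are arranged in *levels* $I_0,\dots,I_{K+1}$. Each of $I_1,\dots,I_K$ has $2k$ coordinates. The other three coordinates form $I_0=\{p\}$ and $I_{K+1}=\{q,o\}$. The minimizer has $\xi^\star_q=\zeta$, $\xi^\star_o=\zeta^2$, and $\xi^\star_i=\omega_j$ for $i\in I_j$ with $j\le K$, where

$$\omega_j=\zeta^7Q^{\,j-K}\quad(1\le j\le K),\qquad \omega_0=\zeta^{6+9/\beta}\,\omega_1 .$$

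**Couplings.** Let $W$ be a $k\times k$ Hadamard matrix with entries $\pm1$, and let

$$U=\frac1{2\sqrt k}\begin{pmatrix}W&-W\\-W&W\end{pmatrix}.$$

Then $\|U\|=1$, and every row and column of $U$ has $k$ entries of each sign. Up to symmetry, the nonzero off-diagonal entries of $H$ are

$$H_{I_{j+1},I_j}=cU\ \ (1\le j<K),\qquad H_{pq}=-c,\qquad H_{qo}=\zeta^2,\qquad H_{ip}=-\frac{\zeta^2}{\sqrt{2k}}\ \ (i\in I_1).$$

For large $K$ we have $\|H-I\|\le2c+\zeta^2\le3c$.

**Proposition 5.** *Run any $\beta$-greedy rule with exact updates on (3), starting from $\xi=0$ or from $\xi=(B_i)_i$. Let $\epsilon_K=\zeta^6\omega_0^2$. Then $T_{\epsilon_K}\ge N^K/2$ with probability $1-o(1)$ as $K\to\infty$, uniformly over the rule and the $B_i$.*

**Outline of the Mechanism.** Informally, decreasing a coordinate of level $j$ by $s$ raises $k$ residuals of level $j+1$ by about $s/\sqrt k$. By (4), the resulting gaps exceed those of the pending decreases in level $j$ by a factor of about $Q/\sqrt k$. If $(Q/\sqrt k)^\beta\gg k$, the rule makes order $k$ decreases in level $j+1$ before the next one in level $j$. Each of these has the same effect on level $j+2$.

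Every added level therefore multiplies the number of rounds by about $k$. It also divides the relevant accuracy $\omega_0^2$ by $Q^2\approx k^{1+2/\beta}$. This gives the exponent $\gamma$. The coordinates $p,q,o$ ensure that the process is set off from the standard starting point. The proof in Appendix B does not follow the trajectory step by step. It bounds the number of steps that deviate from this pattern.

## 5 Conclusion

On Lasso and SVM, the duality gap of a coordinate can differ widely from the progress that its update makes. We determined the worst-case cost of selecting by the gap: $\epsilon^{-\beta/(\beta+2)}$ rounds for sampling by its $\beta$-th power, and $1/\epsilon$ rounds for gap selection, even when the data is almost orthonormal.

These worst-case results do not contradict the speedups measured in [1]. They concern exact gaps, which corresponds to the oracle version of DuHL, and we make no claim about its time-delayed gap memory. The lower bound for finite $\beta$ is proved for single coordinates. The one for gap selection allows any fixed block size, but does not cover blocks holding a constant fraction of the data.

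# Appendix

Appendix A proves Theorem 1. Appendix B analyzes the hard instance and proves Proposition 5. Appendix C turns that instance into Lasso and SVM problems, giving Theorem 2 and Corollary 3. Appendix D proves Theorem 4.

## A Upper Bound

### A.1 Key Lemma

Let $\Delta_i$ be the decrease of $\mathcal O$ under an exact update of coordinate $i$ at $\alpha^{(t)}$. The following estimates are standard [2, 16, 17].

**Lemma 6.**

(a) *$\Delta_i\le\mathrm{gap}_i$.*

(b) *If $\psi_i$ has a minimizer within distance $D>0$ of $\alpha_i$, then $\Delta_i\ge\min\{\mathrm{gap}_i/2,\ \mathrm{gap}_i^2/(2LR^2D^2)\}$. One may always take $D=2B$.*

(c) *$\sum_i\Delta_i\ge\epsilon^{(t)}/(4\kappa)$.*

*Proof.* By convexity of $f$, moving $\alpha_i$ to $u$ decreases $\mathcal O$ by at most $\psi_i(\alpha_i)-\psi_i(u)$. This gives (a).

By smoothness of $f$ and convexity of $g_i$, for every $u$ in the domain of $g_i$ and every $s\in[0,1]$,

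$$\Delta_i\ge s\big(\psi_i(\alpha_i)-\psi_i(u)\big)-\tfrac12LR^2s^2(u-\alpha_i)^2 .$$

For (b), let $u$ be the given minimizer and take $s=\min\{1,\mathrm{gap}_i/(LR^2D^2)\}$.

For (c), let $\alpha^\star$ be the nearest minimizer of $\mathcal O$, take $u=\alpha_i^\star$, and sum over $i$. Convexity gives $\sum_i(\psi_i(\alpha_i)-\psi_i(\alpha_i^\star))\ge\epsilon^{(t)}$. Quadratic growth then gives $\sum_i\Delta_i\ge(s-\kappa s^2)\epsilon^{(t)}$. Take $s=1/(2\kappa)$. ∎

### A.2 Proof of Theorem 1

Put $\bar\Delta=\epsilon^{(t)}/(4n\kappa)$, $G=\max_i\mathrm{gap}_i$ and $\Gamma=8LR^2B^2$. By Lemma 6, some coordinate $l$ has $\mathrm{gap}_l\ge\Delta_l\ge\bar\Delta$. In particular $G\ge\bar\Delta$. A coordinate $i$ with gap $G$ has $\Delta_i\ge\min\{G/2,G^2/\Gamma\}$. The block update gains at least $\theta\Delta_i$ for each $i\in\mathcal P$.

Let $\beta<\infty$. The first draw equals $l$ with probability at least $(\bar\Delta/G)^\beta/n$. It has gap $G$ with probability at least $1/n$. So the expected decrease is at least

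$$\frac\theta n\max\Big\{\bar\Delta^{1+\beta}G^{-\beta},\ \min\{G/2,\ G^2/\Gamma\}\Big\}.$$

The geometric mean of $\bar\Delta^{1+\beta}G^{-\beta}$ and $G^2/\Gamma$, with weights $1-\gamma$ and $\gamma$, equals $\bar\Delta(\bar\Delta/\Gamma)^\gamma$. Hence the expected decrease is at least $h(\epsilon^{(t)})$, where

$$h(u)=\frac{\theta u}{4n^2\kappa}\min\Big\{\frac12,\Big(\frac{u}{4n\kappa\Gamma}\Big)^\gamma\Big\}.$$

For $\beta=\infty$ the same bound follows directly from $G\ge\bar\Delta$.

We finish with the usual drift argument. Let $\Phi(u)=\int_0^u dv/h(\max\{v,\epsilon\})$. Since $h$ is increasing, for $t<T_\epsilon$ we have

$$\Phi(\epsilon^{(t)})-\Phi(\epsilon^{(t+1)})\ge\frac{\epsilon^{(t)}-\epsilon^{(t+1)}}{h(\epsilon^{(t)})}.$$

The right side has conditional mean at least one. Therefore

$$\mathbb E\,T_\epsilon\le\Phi(\epsilon^{(0)})\le\frac{4n^2\kappa}\theta\Big[2+2\ln\frac{\epsilon^{(0)}}\epsilon+\Big(1+\frac1\gamma\Big)\Big(\frac{4n\kappa\Gamma}\epsilon\Big)^\gamma\Big],$$

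which implies the theorem. ∎

If the block contains a uniformly drawn coordinate, Lemma 6(c) allows $h(u)=\theta u/(4n\kappa)$. The same argument then gives (2).

## B Analysis of the Hard Instance

Throughout, $K$ is sufficiently large, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\beta,c,M$.

Problem (3) has the form (1), with $g_i$ the indicator of $[0,B_i]$ and $\kappa\le2$. Its suboptimality is $\frac12\|x\|_H^2$, where $\|x\|_H^2=x^\top Hx$. The norm $\|x\|_H$ never increases, and both $\|x\|$ and $\|r\|$ are within one percent of it.

Under a $\beta$-greedy rule, a most probable coordinate has maximal gap. So a gap of at least $\epsilon^{(t)}/n$ is selected with probability at least $1/n$. By Lemma 6(b), $x\to0$ almost surely.

### B.1 Priority of Large Gaps

A round is a *down-step at level $j$* if it selects some $i\in I_j$ with $r_i>0$. Its *size* is $r_i$. Only down-steps decrease a coordinate.

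A coordinate is *$j$-fast* if its level exceeds $j$ or its residual is negative. Let $r^{[j]}$ be $r$ with all other entries set to zero. The map $r\mapsto r^{[j]}$ is 1-Lipschitz.

A state is *settled* if $\|x\|_H\le\omega_1/4$. All later states are then settled too. In a settled state $\|x\|\le\omega_1/2$. Hence no update is clipped, except possibly a down-step of $p$. An unclipped update of $i$ gains $r_i^2/2$. By (4), a settled state satisfies

$$\begin{aligned}\mathrm{gap}_i&\ge\tfrac12\omega_{j+1}|r_i|&&\text{if $i$ is $j$-fast and }0\le j<K,\\ \tfrac12\omega_jr_i\le\mathrm{gap}_i&\le2\omega_jr_i&&\text{if }i\in I_j,\ r_i>0\text{ and }1\le j\le K.\end{aligned}\tag{5}$$

**Lemma 7.** *Let $0\le j<K$. Let $\tau\le\tau'$ be stopping times such that the state at $\tau$ is settled. Let $D,G,\eta>0$ be determined at time $\tau$, with*

$$\chi:=\frac{\omega_{j+1}\,\eta}{2\sqrt{2n}\,G}>1 .$$

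*Suppose that the rounds in $[\tau,\tau')$ that select a $j$-fast coordinate always gain at most $D$ in total. Count the rounds in $[\tau,\tau')$ that start with $\|r^{[j]}\|>\eta$ and select a coordinate of $I_j$ with gap at most $G$. Given the history up to $\tau$, the expected count is at most $4|I_j|\,D\,\eta^{-2}\chi^{-\beta}$.*

*Proof.* Consider a round that starts with $\|r^{[j]}\|>\eta$. Let $\pi$ be the largest probability of a coordinate of $I_j$ with gap at most $G$, or zero if there is none. The round is counted with probability at most $|I_j|\pi$.

The $j$-fast coordinates $l$ with $|r_l|\ge\eta/\sqrt{2n}$ satisfy $\sum r_l^2\ge\eta^2/2$. By (5), each has gap at least $\chi G$, so $\pi_l\ge\chi^\beta\pi$. The expected gain from $j$-fast coordinates in this round is therefore at least $\chi^\beta\pi\eta^2/4$.

Thus the probability of being counted is at most $4|I_j|\eta^{-2}\chi^{-\beta}$ times this expected gain. Sum over $t$, using that the event $\tau\le t<\tau'$ is determined before round $t$. ∎

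### B.2 Episodes

Let $0\le j<K$ and $\sigma>0$. A settled state is *$(j,\sigma)$-charged* if

- $\|r^{[j]}\|\le9\sqrt k\,\sigma$, and
- at least $3k/4$ coordinates of $I_{j+1}$ have $r_i\ge2\sigma$.

An *episode of level $j$* with parameter $\sigma$ is a run of rounds starting from such a state. It is *completed* by its $N$-th down-step at level $j+1$, or *aborted* by a down-step at a level at most $j$, whichever comes first. The final round belongs to the episode.

**Lemma 8.** *Let $1\le j<K$. Suppose a down-step of size $s$ at level $j$ is made from a settled state with $\|r^{[j]}\|\le cs/8$. Then the new state is $(j,\sigma)$-charged with $\sigma=cs/(8\sqrt k)$.*

*Proof.* Let $i$ be the selected coordinate. The step sets the positive entry $r_i$ to zero, which does not change $r^{[j]}$. It also subtracts $s(H-I)e_i$ from $r$, and this vector has norm at most $cs$. So afterwards $\|r^{[j]}\|\le9cs/8=9\sqrt k\sigma$.

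Exactly $k$ residuals in $I_{j+1}$ increase by $cs/(2\sqrt k)=4\sigma$. Before the step, the residuals in $I_{j+1}$ had norm at most $\sqrt k\sigma$, so at most $k/4$ of them were below $-2\sigma$. ∎

**Lemma 9.** *Consider an episode of level $j$ with parameter $\sigma$. Its rounds, excluding an aborting round, gain at most $50k\sigma^2$ in total. At the start of each of its rounds, at least $k/4$ coordinates of $I_{j+1}$ have $r_i\ge\sigma$. In particular, $\|r^{[j]}\|\ge\sqrt k\sigma/2$ at these times.*

*Proof.* Let $\bar r$ be the residual vector at the start of the episode. Let $y$ be the change in $x$ after any number of its non-aborting rounds. Then $y_i\ge0$ on levels $0,\dots,j$, so $\bar r^\top y\ge-\|\bar r^{[j]}\|\,\|y\|$. The total gain so far satisfies

$$0\le-\bar r^\top y-\tfrac12y^\top Hy\le9\sqrt k\,\sigma\|y\|-\tfrac{1-3c}2\|y\|^2 .$$

So the gain is at most $50k\sigma^2$, and $\|y\|\le20\sqrt k\sigma$.

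The current residual vector is $\bar r+y+(H-I)y$. We have $\|(H-I)y\|\le60c\sqrt k\sigma\le\sqrt k\sigma/2$. Hence at most $k/4$ entries of $(H-I)y$ are below $-\sigma$. At the start of a round of the episode, fewer than $N=k/4$ coordinates of $I_{j+1}$ have $y_i<0$. Of the at least $3k/4$ coordinates of $I_{j+1}$ with $\bar r_i\ge2\sigma$, at least $k/4$ therefore still have $r_i\ge\sigma$. ∎

Now consider an episode of level $j\le K-2$ with parameter $\sigma$, and put $\eta=c\sigma/(20\Lambda)$. Call one of its down-steps at level $j+1$ *regular* if its size lies in $[\sigma/\Lambda,\Lambda\sigma]$ and it is made from a state with $\|r^{[j+1]}\|\le\eta$. Call its other down-steps at level $j+1$ *irregular*.

**Lemma 10.** *In an episode of level $j\le K-2$, the following hold.*

(a) *Given the history at its start, the expected number of irregular steps is $O(N/K^2)$.*

(b) *Every regular step opens an episode of level $j+1$. If the next down-step at level $j+1$ belongs to the original episode and is also regular, then the new episode is completed before that step.*

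*Proof.* (a) There are three kinds of irregular steps. We use $\Lambda^2\ge K^2$ and $\Lambda^\beta\ge K^2$.

*Size above $\Lambda\sigma$.* Each such step gains at least $\Lambda^2\sigma^2/2$. By Lemma 9 there are at most $100k/\Lambda^2$ of them.

*Size below $\sigma/\Lambda$.* By (5), each of the at most $2k$ candidates for such a step has gap at most $2\omega_{j+1}\sigma/\Lambda$. By Lemma 9 and (5), at least $k/4$ coordinates of $I_{j+1}$ have positive residual and gap at least $\omega_{j+1}\sigma/2$. So in each round, the probability of such a step is at most $8(4/\Lambda)^\beta$ times the probability of a down-step at level $j+1$. The episode has at most $N$ down-steps at that level. The expected count is thus at most $8(4/\Lambda)^\beta N$.

*Size at most $\Lambda\sigma$, from a state with $\|r^{[j+1]}\|>\eta$.* Apply Lemma 7 at level $j+1$ to the rounds of the episode, with $G=2\omega_{j+1}\Lambda\sigma$ and $D=50k\sigma^2$. This $D$ is valid because an aborting round does not select a $(j+1)$-fast coordinate. Here

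$$\chi=\frac{cQ}{80\sqrt{2n}\,\Lambda^2}=\frac{c}{80\sqrt2}\,(k\Lambda^4)^{1/\beta}.$$

The expected count is $O(k^2\Lambda^2\chi^{-\beta})=O(k/\Lambda^2)$.

(b) A regular step of size $s$ has $\eta\le cs/20$. By Lemma 8 it opens an episode of level $j+1$ with parameter $cs/(8\sqrt k)$. By Lemma 9, every round of the new episode starts with $\|r^{[j+1]}\|\ge cs/16>\eta$. So the next regular step is not one of its rounds, and the new episode ends earlier. No down-step at a level at most $j+1$ occurs between the two regular steps. Hence the new episode was completed. ∎

### B.3 The First Episode

**Lemma 11.** *There is an episode of level $0$, whose opening time and parameter are determined by the past, with the following property. With probability $1-o(1)$, it is opened and completed, and all its rounds start with suboptimality above $\epsilon_K$.*

*Proof.* We repeatedly use one consequence of Definition 1. If a gap exceeds all others by a factor $\Omega(1/\zeta)$, then its coordinate is selected with probability $1-O(n\zeta^\beta)=1-o(1)$.

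Call a state *armed* if

$$x_p>0,\qquad \frac c2\le\frac{x_q}{x_p}\le\frac2c,\qquad x_p\ge\frac{c^2}4\,\zeta\,\|x\|_H .$$

**Step 1: reaching an armed state with $x_p>\omega_0$.** The starting point $\xi=(B_i)_i$ is already such a state, since $x_p,x_q\in[0.8,1.1]$ and $\|x\|_H\le2\sqrt n$.

Now start from $\xi=0$. The part of $x$ on levels $0,\dots,K$ has norm at most $\zeta^6$. Until one of these coordinates moves, all gaps on levels $1,\dots,K$ are $O(\zeta^6)$. With probability $1-o(1)$, the first three rounds are as follows.

1. We have $\mathrm{gap}_q=\Theta(\zeta)$ and $\mathrm{gap}_o=O(\zeta^2)$. Also $\mathrm{gap}_p=0$, since $\xi_p=0$ and $r_p>0$. So $q$ is selected, giving $x_q=cx_p-\zeta^2x_o=\zeta^4+O(\zeta^6)$.
2. Now $\mathrm{gap}_o=\Theta(\zeta^2)$, $\mathrm{gap}_p=O(\zeta^4)$ and $\mathrm{gap}_q=0$. So $o$ is selected, giving $x_o=O(\zeta^6)$.
3. Now $r_p=-c\zeta^4+O(\zeta^6)$ and $r_q=\zeta^4+O(\zeta^6)$. Thus $\mathrm{gap}_p=\Theta(\zeta^4)$, $\mathrm{gap}_q=O(\zeta^5)$ and $\mathrm{gap}_o=0$. So $p$ is selected, giving $x_p=c\zeta^4+O(\zeta^6)$.

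The resulting state has $\|x\|_H=O(\zeta^4)$. It is armed, and $x_p>\omega_0$.

**Step 2: staying armed until $x_p\le\omega_0$.** We have

$$r_p=x_p-cx_q+\phi_p,\qquad r_q=x_q-cx_p+\phi_q,\qquad|\phi_p|,|\phi_q|\le\zeta^2\|x\|.\tag{6}$$

In an armed state, $\phi_p$ and $\phi_q$ are $O(\zeta)\min\{x_p,x_q\}$. An update of $p$ therefore sets $x_p=(1+O(\zeta))cx_q$. An update of $q$ sets $x_q=(1+O(\zeta))cx_p$. Neither is clipped, and both preserve the first two conditions for being armed. Moreover, $x_p$ retains at least a fraction $c^2/4$ of its value.

So a round can disarm the state only if it is a down-step of $p$ made while $x_p<\zeta\|x\|_H$. Call such a step *premature*.

Let $\tau_0$ be the first time after Step 1 at which the state is not armed or $x_p\le\omega_0$. It is finite almost surely. Before $\tau_0$ we have $\xi_p\le2x_p$. Whenever a premature step is possible in this period,

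$$\mathrm{gap}_p\le2x_p\|r\|\le5\zeta\,\epsilon^{(t)}.$$

By Lemma 6, some $l$ has $\mathrm{gap}_l\ge\Delta_l\ge\epsilon^{(t)}/(8n)$. Hence $\pi_p\le(40n\zeta)^\beta\pi_l=O(n^{-3})\,\pi_l$.

Before $\tau_0$ the suboptimality lies between $\omega_0^2/3$ and $n$. So at most $O(n\ln(n/\omega_0))=O(n^2)$ of these rounds reduce it by a fraction $1/(8n)$ or more. The expected number of premature steps before $\tau_0$ is therefore $O(1/n)$.

Thus, with probability $1-o(1)$, the state at $\tau_0$ is armed and $c^2\omega_0/4\le x_p\le\omega_0$. Then $\|x\|_H=O(\omega_0/\zeta)$, so the state is settled. We continue on this event.

**Step 3: later down-steps of $p$.** From $\tau_0$ on, the total gain is $O(\omega_0^2/\zeta^2)$. Whenever $r_p>0$ we also have $\mathrm{gap}_p\le(\omega_0+\|x\|)\|r\|=O(\omega_0^2/\zeta^2)$.

Apply Lemma 7 with $j=0$, $\tau=\tau_0$, $\tau'=\infty$, $\eta=\zeta^3\omega_0$ and $D,G=\Theta(\omega_0^2/\zeta^2)$. Then

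$$\chi=\Omega\Big(\frac{\zeta^5\omega_1}{\sqrt n\,\omega_0}\Big),$$

which exceeds $\zeta^{-9/\beta}$. The expected count is $O(\zeta^{-8}\chi^{-\beta})=O(\zeta)$. So, with probability $1-o(1)$,

$$\text{every down-step of $p$ from time $\tau_0$ on starts with }\|r^{[0]}\|\le\zeta^3\omega_0.\tag{7}$$

**Step 4: opening the episode.** Since $x_p\to0$, there is a first down-step of $p$ from time $\tau_0$ on. Just before it, the state is still armed and $x_p\ge c^2\omega_0/4$. Suppose that it satisfies the bound in (7). Then (6) gives $x_q=(c+O(\zeta))x_p$, so its size satisfies

$$s=r_p\ge x_p/2\ge c^2\omega_0/8 .$$

The step sets $r_p=0$, raises $r_q$ by $cs$, and raises each residual in $I_1$ by $\zeta^2s/\sqrt{2k}$. Now $\mathrm{gap}_q=\Omega(\zeta s)$, while all other gaps are $O(\zeta^2s)$. With probability $1-o(1)$, the next round is a down-step of $q$, of size at most $2cs$. It leaves $r_q=0$ and $r_p>0$, and changes $r_o$ by at most $2c\zeta^2s$.

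Put $\sigma=\zeta^2s/(4\sqrt k)$. After these two rounds,

$$\|r^{[0]}\|\le\zeta^3\omega_0+\zeta^2s+2c\zeta^2s\le8\sqrt k\,\sigma .$$

Every $i\in I_1$ has $r_i\ge2\sqrt2\,\sigma-\zeta^3\omega_0\ge2\sigma$, because $\zeta\sqrt k\to0$. The state is $(0,\sigma)$-charged, and we open the episode here.

By Lemma 9, each of its rounds starts with $\|r^{[0]}\|\ge\zeta^2s/8=\Omega(\zeta^2\omega_0)$. So the suboptimality at these times exceeds $\epsilon_K$. The episode ends almost surely, since $r\to0$. On the event (7) it cannot be aborted, so it is completed. ∎

### B.4 Proof of Proposition 5

Build a tree of episodes whose root is the episode of Lemma 11. The children of an episode of level $j\le K-2$ are the episodes opened by the regular steps among its first $N-1$ down-steps at level $j+1$.

The final round of a parent aborts any child that is still running. So all episodes of the tree lie within the root episode. The tree has at most $N^j$ episodes of level $j$, and each is opened at a stopping time.

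Let $Z_j$ be the number of completed episodes of level $j$ in the tree. Let $X_j$ be the total number of irregular steps in all its episodes of level $j$, completed or not. Lemma 10(a) gives $\mathbb E X_j=O(N^{j+1}/K^2)$.

A completed episode of level $j$ has $N-1$ pairs of consecutive down-steps at level $j+1$. Each irregular step belongs to at most two pairs. By Lemma 10(b),

$$Z_{j+1}\ge(N-1)Z_j-2X_j\qquad(0\le j\le K-2).$$

Divide by $N^{j+1}$, use $Z_j\le N^j$, and sum over $j$:

$$\frac{Z_{K-1}}{N^{K-1}}\ \ge\ Z_0-\frac KN-\sum_{j=0}^{K-2}\frac{2X_j}{N^{j+1}} .$$

We have $K/N=O(1/K)$, and the last sum has expectation $O(1/K)$. By Lemma 11 and Markov's inequality, $Z_{K-1}\ge N^{K-1}/2$ with probability $1-o(1)$.

Episodes of the same level are disjoint, because the step that opens one aborts any other that is running. Each completed episode has at least $N$ rounds. So the root episode has at least $N^K/2$ rounds, and all of them start with suboptimality above $\epsilon_K$. ∎

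## C Lasso and SVM Instances

### C.1 Proof of Theorem 2

Take $c=\min\{1/200,\delta/10\}$.

**Lasso.** Let $A=H^{1/2}$, $\lambda=2/n$ and $b=A\xi^\star+\lambda A^{-1}\mathbf 1$, and identify $\alpha$ with $\xi$. Then $A^\top w=r-\lambda\mathbf 1$, so $\xi^\star$ is the minimizer. For $\alpha\ge0$ the suboptimality is $\frac12x^\top Hx$. Since $\|\xi^\star\|\le2\zeta\le2n^{-2}$,

$$B=\frac{\xi^{\star\top}H\xi^\star}{2\lambda}+\mathbf 1^\top\xi^\star+\frac{\mathbf 1^\top H^{-1}\mathbf 1}{n}\in[0.9,1.1].$$

Suppose the current iterate is nonnegative, as the starting point is. Monotonicity gives $\|r\|\le3\zeta<\lambda$. An exact update soft-thresholds $\alpha_i-r_i+\lambda$ at $\lambda$, which gives $[\alpha_i-r_i]_+$. So all iterates are nonnegative, and their entries are $O(\zeta)$. Their gaps are

$$\alpha_i(r_i-\lambda)+\lambda\alpha_i+B\,\big[|r_i-\lambda|-\lambda\big]_+=\alpha_ir_i+B[-r_i]_+ ,$$

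which is (4) with $B_i=B$. The run is therefore a run on (3) from $\xi=0$.

**SVM.** Let $\mathbf B=(B_i)_i$ be the minimizer over positive vectors of

$$\Psi(\mathbf B)=\tfrac12(\mathbf B-\xi^\star)^\top H(\mathbf B-\xi^\star)-\sum_i\ln B_i .$$

Then $H(\mathbf B-\xi^\star)=(1/B_i)_i$. The rows and columns of $U$ sum to zero, so

$$\|\nabla\Psi(\mathbf 1)\|=\|(H-I)\mathbf 1-H\xi^\star\|\le\sqrt2\,c+\zeta^2\sqrt n+3\zeta\le2c .$$

Since $\Psi$ is $(1-3c)$-strongly convex, $\|\mathbf B-\mathbf 1\|\le3c$.

Let $A=H^{1/2}\operatorname{diag}(\mathbf B)$ and substitute $\xi_i=B_i(1-\alpha_i)$. The objective $\frac12\|A\alpha\|^2-\mathbf 1^\top\alpha$ becomes $\frac12x^\top Hx$ plus a constant. The SVM gap is

$$\mathrm{gap}_i=\max_{u\in[0,1]}(a_i^\top w-1)(\alpha_i-u),$$

and $a_i^\top w-1=-B_ir_i$. This is (4). The starting point $\alpha=0$ corresponds to $\xi=\mathbf B$.

In both cases $B\le2$ and $\epsilon^{(0)}\le n$. The eigenvalues of $A^\top A$ lie in $[(1-3c)^3,(1+3c)^3]\subset[1-\delta,1+\delta]$. Since $0<\xi_i^\star<B_i$, the minimizer avoids all kinks and endpoints.

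**The exponent.** From the definitions,

$$2\ln Q=\Big(\frac M\gamma+1+\frac4{\gamma^2}\Big)\ln K+O(1),\qquad \ln(1/\zeta)=O(\ln K).$$

Hence, as $K\to\infty$,

$$\ln\frac1{\epsilon_K}\sim\Big(\frac M\gamma+1+\frac4{\gamma^2}\Big)K\ln K,\qquad\ln\frac{N^K}2\sim MK\ln K .$$

Fix $M$ so large that $M/(M/\gamma+1+4/\gamma^2)>\gamma-\delta$. Given a small $\epsilon$, take the largest $K$ with $\epsilon_K\ge\epsilon$. Then $\ln(1/\epsilon)\sim\ln(1/\epsilon_K)$. For all sufficiently small $\epsilon$ it follows that

$$n\le\ln^{M+1}(1/\epsilon)\qquad\text{and}\qquad N^K/2\ge\epsilon^{-\gamma+\delta}.$$

Since $T_\epsilon\ge T_{\epsilon_K}$, Proposition 5 completes the proof. ∎

### C.2 Proof of Corollary 3

Choose a finite $\beta$ with $\gamma\ge1-\delta/2$, and use the construction above with $\delta/2$ in place of $\delta$. Take the direct sum of $m$ copies. Number the $m$ copies of each coordinate consecutively.

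For the Lasso, use $\lambda=2/(mn)$ in each copy, where $n$ is the size of one copy. The combined instance has $B=m\|b\|^2/(2\lambda)$. For fixed $m$ and large $K$, the same computation gives $B\in[0.9,1.1]$ and $3\zeta<\lambda$. So each copy still reduces to (3).

Suppose all copies are in the same state. Gap selection then chooses the $m$ copies of the first coordinate with maximal gap. The block problem separates over the copies, so they remain in the same state.

By induction, each copy follows single-coordinate gap selection. This rule is $\beta$-greedy and deterministic, so for large $K$ the conclusion of Proposition 5 holds with certainty. The total suboptimality is at least that of one copy, and the total dimension $mn$ is polylogarithmic in $1/\epsilon$. ∎

## D Fixed Instances

This appendix proves Theorem 4. Constants may now depend on the instance.

### D.1 Upper Bound

By Theorem 1 and quadratic growth, $\alpha\to\alpha^\star$ and $\|\alpha-\alpha^\star\|^2=O(\epsilon^{(t)})$. Let $w^\star=\nabla f(A\alpha^\star)$, and define

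$$J_i=\partial g_i(\alpha^\star_i),\qquad v_i=\operatorname{dist}(-a_i^\top w,J_i),\qquad \mathcal W=\{w:\ -a_i^\top w\in J_i\text{ for all }i\}.$$

The polyhedron $\mathcal W$ contains $w^\star$. Hoffman's bound [19] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. Thus $\operatorname{dist}(w,\mathcal W)=O(\max_iv_i)$.

*Claim.* For all large $t$ and every $i$ with $v_i>0$, we have $\mathrm{gap}_i=\Theta(v_i)$. Moreover, an exact update of $i$ projects $w$ orthogonally onto $\{w:-a_i^\top w\in J_i\}$.

To prove the claim, note first that $v_i>0$ implies $a_i\ne0$. By symmetry, assume $-a_i^\top w=\mu+v_i$ with $\mu=\max J_i$. Since $w\to w^\star$, for large $t$ this can happen only if $-a_i^\top w^\star=\mu$.

The function $g_i$ is piecewise linear. It has slope $\mu$ on a maximal interval $[u_-,u_+]$ with $u_-\le\alpha_i^\star<u_+$. For large $t$ we have $\alpha_i\in[u_-,u_+]$, for one of two reasons.

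- If $i$ is updated finitely often, then eventually $\alpha_i=\alpha_i^\star$.
- Otherwise, each late update of $i$ ends at a point where $g_i$ has a subgradient close to $\mu$. All such points lie in $[u_-,u_+]$.

Since $v_i$ is small and positive, $u_+$ minimizes $\psi_i$. So $\mathrm{gap}_i=v_i(u_+-\alpha_i)=\Theta(v_i)$. The exact update increases $\alpha_i$ by $v_i/\|a_i\|^2$ and stays below $u_+$. This is the stated projection, and the claim follows.

Now consider a late round $t<T_\epsilon$. The selected coordinate $i$ has $\mathrm{gap}_i\ge\epsilon^{(t)}/n$.

If $v_i=0$, then $\alpha_i^\star$ minimizes $\psi_i$. Lemma 6(b) with $D^2=\Theta(\epsilon^{(t)})$ shows that the round gains $\Omega(\epsilon^{(t)})$. There are $O(\ln(1/\epsilon))$ rounds of this kind.

If $v_i>0$, the claim and the maximality of $\mathrm{gap}_i$ give

$$v_i=\Omega(\max_lv_l)=\Omega(\operatorname{dist}(w,\mathcal W)).$$

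The projection is onto a convex set containing $\mathcal W$. It reduces $\operatorname{dist}(w,\mathcal W)^2$ by at least $v_i^2/\|a_i\|^2$, which is a constant fraction. On the other hand, such a round starts with $\operatorname{dist}(w,\mathcal W)\ge v_i/\|a_i\|=\Omega(\epsilon)$. So at most $O(\ln(1/\epsilon))$ rounds of this kind occur in a row.

Together, the two counts give $T_\epsilon=O(\ln^2(1/\epsilon))$.

### D.2 Lower Bound

Take the SVM with $A^\top A=7H$, where now

$$H=\begin{pmatrix}1&-\frac12&-\frac12\\[2pt]-\frac12&1&-\frac14\\[2pt]-\frac12&-\frac14&1\end{pmatrix}\succ0 .$$

Its minimizer is $\alpha^\star=(1,\frac67,\frac67)$, since $7H\alpha^\star=\mathbf 1$. Put $x=\alpha^\star-\alpha$ and $r=Hx$. Initially $x>0$ and $r=\frac17\mathbf 1$.

An update of $i$ sets $x_i=\sum_{l\ne i}|H_{il}|x_l$. It sets $r_i$ to zero and adds $|H_{li}|r_i$ to each other $r_l$. By induction, $x>0$ and $r\ge0$, no update is clipped, and $\|r\|_1$ never increases. The gaps are $7(1-\alpha_i)r_i$, so

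$$\mathrm{gap}_1=7x_1r_1=O(\|r\|_1^2),\qquad\mathrm{gap}_2\ge r_2,\qquad\mathrm{gap}_3\ge r_3 .$$

Coordinate 1 is therefore selected only when $r_2+r_3=O(\|r\|_1^2)$. It is selected infinitely often, because $x_1>0$ and $x_1\to0$.

Consider a late update of coordinate 1, of size $s=r_1$. At that time $\|r\|_1\le2s$. Afterwards $r_2,r_3\ge s/2$. Before coordinate 1 is selected again, the sum $r_2+r_3$ must fall from at least $s$ to $O(s^2)$. Each update of coordinate 2 or 3 retains at least a quarter of this sum. The wait thus lasts $\Omega(\ln(1/s))$ rounds.

The first of these rounds raises $r_1$ to at least $s/4$. So each late update of coordinate 1 has at least a quarter of the size of the previous one. The sizes tend to zero, and hence $\Omega(\ln(1/\epsilon))$ of them lie in $[\epsilon^{1/3},\epsilon^{1/4}]$.

Each of these updates starts with suboptimality $\Omega(\epsilon^{2/3})$, which exceeds $\epsilon$ for small $\epsilon$. They are $\Omega(\ln(1/\epsilon))$ rounds apart. Therefore $T_\epsilon=\Omega(\ln^2(1/\epsilon))$. ∎
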